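# One Moment Matrix Suffices: A Short Proof of the Generalization Bound for SODA

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured output discriminant analysis (SODA) trains a linear scoring function from the first two moments of the features over the output space. Ricci, De Bie and Cristianini (2008) proved a Rademacher bound showing that it generalizes even when these moments are estimated by sampling. We give a short proof of this bound that uses no result from learning theory and assumes no concentration inequality beyond Markov's. The proof also shows that both Rademacher terms can be deleted, and that one independently sampled output per training pair is enough. We then consider the PAC bound of the same paper, show that its printed constant is incorrect, and prove a corrected version.

**Keywords:** structured output prediction, discriminant analysis, second moment matrix, Rademacher bound, PAC bound

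## 1. Introduction

In tasks such as sequence labeling, alignment and parsing, a learner must choose among a number of outputs that grows exponentially with the input. A training criterion that involves all these outputs has to be evaluated by dynamic programming or estimated from a sample. In the second case a performance guarantee must account for two sources of randomness: the training pairs, and the outputs sampled for each of them.

### 1.1 The Existing Analysis of SODA

The main guarantee of Ricci et al. (2008) for SODA is their Theorem 7, restated as their Theorem 9. Its proof treats the two sources of randomness separately. The Rademacher theorem of Bartlett and Mendelson (2002), which rests on symmetrization and on the inequality of McDiarmid (1989), is applied to the outputs sampled for each of the $\ell$ training pairs, and once more to the training set. A union bound combines these $\ell+1$ statements. Two Rademacher complexities are then estimated, each by splitting the loss into a quadratic, a linear and a constant part.

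### 1.2 The Contributions of this Paper

We show that none of these steps is needed. **The first observation** is that the risk, for all parameter vectors at once, is a quadratic form in a single moment matrix. **The second observation** is that the sampled risk is the same quadratic form in an unbiased estimate of this matrix. It remains to show that one average is close to its mean, and this follows from the fact that a convex function lies below its chords. The resulting bound is two-sided and smaller than the original one, under the same assumptions.

Ricci et al. also state a PAC bound for the zero-one loss (their Theorem 8), which is logically independent of the SODA bound. We do not prove it in its printed form, because that form is false when the number of features is large. We give a counterexample and prove a corrected bound.

### 1.3 Outline of this Paper

Section 2 fixes the setting and Section 3 introduces the moment matrix. Section 4 states the bounds and relates them to earlier work. The whole proof of the SODA bound consists of Proposition 3 and Appendix A. Appendix B concerns only the PAC bound.

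## 2. Learning with Sampled Outputs

Let $\mathcal T=(z_1,\dots,z_\ell)$ be a training set of input-output pairs $z=(\mathbf x,\bar{\mathbf y})$, drawn i.i.d. from an unknown distribution. Each input has a finite set of possible outputs.

### 2.1 Scoring Functions and Loss Functions

A feature map $\phi$ with values in $[0,C]^d$ and a parameter vector $\theta\in\mathbb R^d$ define the prediction function $h_\theta(\mathbf x)=\arg\max_{\mathbf y}\theta^T\phi(\mathbf x,\mathbf y)$. We write
$$\varphi(z,\mathbf y)=\phi(\mathbf x,\bar{\mathbf y})-\phi(\mathbf x,\mathbf y),\qquad\text{so that}\qquad \|\varphi(z,\mathbf y)\|\le C\sqrt d .$$

**Definition 1 (SODA loss and risk)** *With $\mathbf y$ uniform over the possible outputs for $\mathbf x$, let*
$$\mathcal L_\theta(z)=E_{\mathbf y}\left\{(\theta^T\varphi(z,\mathbf y)-1)^2\right\},\qquad R(\theta)=E_z\{\mathcal L_\theta(z)\}.$$

This is the loss $\mathcal L^{RRU}_\theta$ of Ricci et al. Since $(t-1)^2\ge1$ for $t\le0$, it bounds the relative ranking loss, which is the fraction of outputs scoring at least as high as the correct one.

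### 2.2 Sampling the Output Space

**Definition 2 (Sampled risk)** *Suppose that for each $i$, conditionally on $\mathcal T$, the outputs $\mathbf y_{i1},\dots,\mathbf y_{in}$ are independent and uniform over the possible outputs for the $i$-th input. With $\varphi_{ij}=\varphi(z_i,\mathbf y_{ij})$, let*
$$\widehat R(\theta)=\frac1{\ell n}\sum_{i=1}^\ell\sum_{j=1}^n(\theta^T\varphi_{ij}-1)^2 .$$

We call $(z_i,\mathbf y_{i1},\dots,\mathbf y_{in})$ the $i$-th *block*. Normally fresh outputs are drawn for every pair, so that the blocks are independent. The original proof also covers dependent blocks, which arise for instance when all pairs share one list of sampled outputs. We therefore treat both cases.

## 3. Writing the Risk as a Second Moment

Fix $c>0$ and consider the vectors $\theta$ with $\|\theta\|^2\le c$. Put $\rho=C\sqrt{dc}$ and $M=(1+\rho)^2$. This is the constant $M$ of Ricci et al. Define two vectors in the unit ball of $\mathbb R^{d+1}$:
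$$u(z,\mathbf y)=\frac1{\sqrt{1+\rho}}\left(\sqrt\rho\,\frac{\varphi(z,\mathbf y)}{C\sqrt d},\;1\right),\qquad w_\theta=\frac1{\sqrt{1+\rho}}\left(\sqrt\rho\,\frac{\theta}{\sqrt c},\;-1\right).$$
Their inner product is $(\theta^T\varphi-1)/(1+\rho)$, and hence
$$(\theta^T\varphi-1)^2=M\,w_\theta^T\,uu^T\,w_\theta. \tag{1}$$
With $u_{ij}=u(z_i,\mathbf y_{ij})$, the moment matrix, its estimate from block $i$, and the overall estimation error are
$$A=E_zE_{\mathbf y}\{uu^T\},\qquad A_i=\frac1n\sum_{j=1}^nu_{ij}u_{ij}^T,\qquad \Delta=\frac1\ell\sum_{i=1}^\ell(A_i-A).$$
Note that $E A_i=A$. We use the Frobenius inner product and norm for matrices. Let $\mathcal K$ be the convex hull of $\{uu^T:\|u\|\le1\}$. Being compact and convex, it is closed under averages and expectations.

**Proposition 3 (Reduction to one matrix)** *If $\|\theta\|^2\le c$, then $|\widehat R(\theta)-R(\theta)|\le M\|\Delta\|$. Moreover, all $P,Q\in\mathcal K$ satisfy $\|P\|\le1$ and $\|P-Q\|^2\le2$.*

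**Proof** Averaging (1) gives $\widehat R(\theta)-R(\theta)=M\,w_\theta^T\Delta w_\theta$, and $\|w_\theta\|\le1$. For the second claim, $\langle uu^T,vv^T\rangle=(u^Tv)^2\in[0,1]$ for $u,v$ in the unit ball. By bilinearity, all inner products between elements of $\mathcal K$ lie in $[0,1]$. Thus $\|P\|\le1$ and $\|P-Q\|^2\le\|P\|^2+\|Q\|^2\le2$. ■

## 4. Statistical Learning Analysis

We first state the bound for the SODA loss, and then turn to the zero-one loss. Throughout, $0<\delta<1$.

### 4.1 The Bound for SODA

Bounding $\|\Delta\|$ gives the following theorem, proved in Appendix A.

**Theorem 4 (Moment bound for SODA)** *With probability at least $1-\delta$ over the training set and the sampled outputs, every $\theta$ with $\|\theta\|^2\le c$ satisfies*
$$|R(\theta)-\widehat R(\theta)|\le2M\sqrt{\nu\log(2/\delta)},$$
*where $\nu=1/\ell$ if the blocks are independent, and $\nu=1/\ell+1/n$ in general.*

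The original bound is stated in terms of the empirical Rademacher complexities
$$\hat{\mathfrak R}_{1,i}=E_\sigma\max_{\|\theta\|^2\le c}\left|\frac2n\sum_{j=1}^n\sigma_j(\theta^T\varphi_{ij}-1)^2\right|,\qquad \hat{\mathfrak R}_2=E_\sigma\max_{\|\theta\|^2\le c}\left|\frac2\ell\sum_{i=1}^\ell\sigma_i\mathcal L_\theta(z_i)\right|,$$
where the $\sigma_k$ are independent uniform signs.

**Corollary 5 (Theorem 7 of Ricci et al., 2008)** *With probability at least $1-\delta$, every $\theta$ with $\|\theta\|^2\le c$ satisfies*
$$R(\theta)\le\widehat R(\theta)+\frac1\ell\sum_{i=1}^\ell\hat{\mathfrak R}_{1,i}+\hat{\mathfrak R}_2+3M\sqrt{\frac{\log(2\ell/\delta)}{2n}}+3M\sqrt{\frac{\log(2/\delta)}{2\ell}}.$$
*Furthermore, $\hat{\mathfrak R}_{1,i}\le2M/\sqrt n$ and $\hat{\mathfrak R}_2\le2M/\sqrt\ell$.*

The last two terms alone already exceed the error term of Theorem 4. The inequality therefore remains true if the Rademacher terms are replaced by zero, or by the explicit expressions in Propositions 10 and 11 of Ricci et al.

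The original error terms tend to zero only if $n$ grows faster than $\log\ell$. Theorem 4 removes this requirement. With independent blocks the last term of Corollary 5 suffices by itself, even for $n=1$.

#### 4.1.1 Related Work

We know of no published proof of Corollary 5 other than the original one. The ingredients of ours have precedents.

Ricci et al. already pair $\theta\theta^T$ with $\varphi\varphi^T$ inside their complexity calculation. Shawe-Taylor and Cristianini (2003) control an empirical second moment matrix by viewing it as an average of vectors, relying on McDiarmid's inequality. Treating an example and its negative samples as a single draw is usual in contrastive learning, where Arora et al. (2019) combine it with Rademacher theory. Honorio and Jaakkola (2016) and Ghoshal and Honorio (2018) analyze sampled structured outputs under other losses.

Lemma 8 below is a form of the known Hoeffding inequality in Hilbert space (Pinelis, 1994, Theorem 3.5). Working with the hyperbolic cosine of the norm is Pinelis's device, and the chord argument goes back to Hoeffding (1963). See Juškevičius and Šileikis (2026) for more general inequalities of this kind. We prove the lemma in full. Our contribution is to observe that, with the scaling in (1), this elementary step replaces the entire Rademacher analysis and improves its constants.

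### 4.2 PAC Bound

Now let $C$ be a positive integer, let $\phi$ take values in $\{0,\dots,C\}^d$ with $d\ge3$, and break ties in $h_\theta$ by a fixed order on the outputs. Call $h_\theta$ *consistent* if it predicts all training outputs correctly. Theorem 8 of Ricci et al. asserts that, with probability at least $1-\delta$, every consistent $h_\theta$ satisfies
$$P(h_\theta(\mathbf x)\ne\bar{\mathbf y})\le\frac{\Gamma-(d-2)\log(d-2)+d+\log(1/\delta)}{\ell} \tag{2}$$
with $\Gamma=d^2\log(2C)$.

Their proof uses a count of prediction functions from Elizalde and Woods (2007). In that paper, however, the corresponding expression is only the dominant term of a bound, for fixed $d$ and $C\to\infty$. The bound itself involves $2C+1$ in place of $2C$. In Appendix B we prove the following two statements.

**Theorem 6 (Corrected PAC bound)** *With probability at least $1-\delta$, every consistent $h_\theta$ satisfies (2) with $\Gamma=d(d-1)\log(2C+1)$.*

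**Proposition 7 (A correction is necessary)** *Fix $C\ge1$. For every sufficiently large $d$ there are a feature map, a distribution on which some $h_\theta$ makes no errors, and values of $\delta$ and $\ell$, for which the assertion with $\Gamma=d^2\log(2C)$ is false.*

Theorem 6 implies the printed bound whenever $(1+\frac1{2C})^{d-1}\le2C$, and in particular when $d-1\le2C\log(2C)$. In all cases it preserves the conclusion that a sample size of order $d^2\log(2C)$ is enough for learning.

## 5. Conclusions

SODA sees the data only through first and second moments, and its analysis can do the same. Once these moments are collected in one suitably scaled matrix, uniform convergence of the risk follows from the convergence of a single average. This gives the bound of Ricci et al. without its complexity terms and, for independent blocks, without any dependence on the number of sampled outputs.

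## Appendix A. Proof of the SODA Bound

### A.1 Concentration of an Average

**Lemma 8** *Let $U_1,\dots,U_m$ be independent random elements of $\mathcal K$. For every fixed matrix $S$ and every $\lambda>0$,*
$$E\cosh\left(\lambda\Big\|S+\frac1m\sum_{k=1}^m(U_k-EU_k)\Big\|\right)\le e^{\lambda^2/m}\cosh(\lambda\|S\|).$$

**Proof** Let $s$ be a fixed matrix of norm $a$, and let $X$ be a random matrix with $EX=0$ and $\|X\|\le b$. Then
$$\|s+X\|^2\le V:=a^2+b^2+2\langle s,X\rangle .$$
The variable $V$ lies in $[(a-b)^2,(a+b)^2]$, and its mean is the midpoint of this interval. The function $\cosh\sqrt t=\sum_kt^k/(2k)!$ is increasing and convex for $t\ge0$. Bounding it by its chord over the interval gives
$$E\cosh\|s+X\|\le\frac{\cosh(a-b)+\cosh(a+b)}2=\cosh a\,\cosh b\le e^{b^2/2}\cosh\|s\|.$$
Apply this to $X=\lambda(U_k-EU_k)/m$ for $k=m,\dots,1$, conditioning each time on $U_1,\dots,U_{k-1}$. By Proposition 3 we may take $b^2=2\lambda^2/m^2$, so the $m$ factors multiply to $e^{\lambda^2/m}$. ■

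### A.2 Proof of Theorem 4

It suffices to show that
$$E\cosh(\lambda\|\Delta\|)\le e^{\nu\lambda^2}\qquad\text{for all }\lambda>0. \tag{3}$$
Indeed, take $t=2\sqrt{\nu\log(2/\delta)}$ and $\lambda=t/(2\nu)$. Since $\cosh x\ge e^x/2$, Markov's inequality gives $P(\|\Delta\|>t)\le2e^{\nu\lambda^2-\lambda t}=\delta$, and the theorem follows from Proposition 3.

For independent blocks, (3) is Lemma 8 with $S=0$ and $U_i=A_i$.

In the general case, let $\bar A_i=E\{A_i\mid\mathcal T\}$, which depends only on $z_i$, and let $S=\frac1\ell\sum_i(\bar A_i-A)$. Then $\Delta=\frac1\ell\sum_i(S+A_i-\bar A_i)$. We use the convexity of $\cosh(\lambda\|\cdot\|)$, and then Lemma 8 for the $n$ matrices $u_{ij}u_{ij}^T$ of block $i$, conditionally on $\mathcal T$:
$$E\{\cosh(\lambda\|\Delta\|)\mid\mathcal T\}\le\frac1\ell\sum_{i=1}^\ell E\{\cosh(\lambda\|S+A_i-\bar A_i\|)\mid\mathcal T\}\le e^{\lambda^2/n}\cosh(\lambda\|S\|).$$
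Lemma 8 for the independent matrices $\bar A_i$ gives $E\cosh(\lambda\|S\|)\le e^{\lambda^2/\ell}$, and (3) follows. ■

### A.3 Proof of Corollary 5

The main inequality follows from Theorem 4, because $\sqrt\nu\le1/\sqrt n+1/\sqrt\ell$, $2<3/\sqrt2$, and the Rademacher terms are nonnegative.

For the rates, any fixed $U_1,\dots,U_m\in\mathcal K$ satisfy $E_\sigma\|\sum_k\sigma_kU_k\|^2=\sum_k\|U_k\|^2\le m$. Hence
$$E_\sigma\max_{\|\theta\|^2\le c}\left|\frac{2M}m\sum_k\sigma_k\,w_\theta^TU_kw_\theta\right|\le\frac{2M}m\,E_\sigma\Big\|\sum_k\sigma_kU_k\Big\|\le\frac{2M}{\sqrt m}.$$
By (1), the left side is $\hat{\mathfrak R}_{1,i}$ when $U_k=u_{ik}u_{ik}^T$, and $\hat{\mathfrak R}_2$ when $U_k=\bar A_k$. ■

## Appendix B. Proof of the PAC Results

### B.1 Proof of Theorem 6

As in Elizalde and Woods (2007), we use the fact that feature differences lie in $\{-C,\dots,C\}^d$. The function $h_\theta$ is thus determined by the signs, in $\{-,0,+\}$, of $m=((2C+1)^d-1)/2$ linear forms in $\theta$, one for each pair of opposite nonzero vectors in this set. We count sign patterns by the classical recursion for hyperplane arrangements.

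Let $f(m,d)$ be the largest number of sign patterns of $m$ linear forms on $\mathbb R^d$. Clearly $f(0,d)=1$ and $f(m,1)\le3$. The vectors that share a pattern for the first $m-1$ forms make up a convex set. A further nonzero form splits such a set only if the set meets its kernel, and then into at most three parts. Therefore $f(m,d)\le f(m-1,d)+2f(m-1,d-1)$, and by induction
$$f(m,d)\le3\sum_{k=0}^{d-1}2^k\binom mk .$$
For our value of $m$ we have $x=(d-1)/(2m)\le1$, so the sum is at most $x^{-(d-1)}(1+2x)^m\le(2em/(d-1))^{d-1}$. The number $K$ of prediction functions thus satisfies
$$\log K\le\log3+\Gamma-(d-1)\log(d-1)+d-1\le\Gamma-(d-2)\log(d-2)+d,$$
where $\Gamma=d(d-1)\log(2C+1)$ and the last step uses $\log3-1<\log(d-1)$.

A fixed function with error probability above $\varepsilon$ is consistent with probability at most $e^{-\ell\varepsilon}$. A union bound with $\varepsilon=\log(K/\delta)/\ell$ completes the proof. ■

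### B.2 Proof of Proposition 7

Let $G=\{-C,\dots,C\}^r$. A *threshold set* is a set $\{x\in G:v^Tx+t<0\}$, where the hyperplane $v^Tx+t=0$ avoids $G$. We use the following published result: *for fixed $C$ and $r\to\infty$, the number of threshold sets is at least $(2C+1)^{(1-o(1))r^2}$* (Irmatov and Kovijanić, 1998; see also Kovijanić Vukićević, 2007). It extends the theorem of Zuev (1991) for the Boolean cube.

Take $r=d-2$, inputs $G\cup\{*\}$ and outputs $\{0,1\}$, the correct output always being $0$. Put $a(x)=(x,1,0)$ for $x\in G$, and $a(*)=(0,\dots,0,1)$. Let $\phi(x,0)$ and $\phi(x,1)$ be the coordinatewise positive and negative parts of $a(x)$. Both lie in $\{0,\dots,C\}^d$, and their difference is $a(x)$. For a threshold set given by $(v,t)$, the parameter $\theta=(v,t,1)$ produces no ties and errs exactly on that set. In particular, $v=0$ and $t=1$ give a function without errors.

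Among the nonempty threshold sets, let $k$ be the most frequent size, and let $N$ be the number of sets of that size. There are at most $(2C+1)^r$ possible sizes, so $\log N\ge(1-o(1))\,d^2\log(2C+1)$. For large $d$ this gives
$$\log(N/2)>d^2\log(2C)-(d-2)\log(d-2)+d. \tag{4}$$

For $\ell>|G|\log N$, give each point of $G$ probability $p=(\log N)/\ell$, and give $*$ the remaining probability. Two distinct sets of size $k$ cover at least $k+1$ points. By Bonferroni's inequality, the training set avoids at least one of our $N$ sets with probability at least
$$N(1-kp)^\ell-\binom N2\bigl(1-(k+1)p\bigr)^\ell .$$
As $\ell\to\infty$, this tends to $\frac12N^{1-k}+\frac12N^{-k}$.

Set $\delta=\frac12N^{1-k}$ and take $\ell$ large. Then, with probability greater than $\delta$, some consistent $h_\theta$ has error probability
$$kp=\frac{k\log N}\ell=\frac{\log(N/2)+\log(1/\delta)}\ell .$$
By (4), this violates (2) with $\Gamma=d^2\log(2C)$. ■

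## References

S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. In *Proceedings of ICML*, 2019. arXiv:1902.09229.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

S. Elizalde and K. Woods. Bounds on the number of inference functions of a graphical model. *Statistica Sinica*, 17:1395–1415, 2007. arXiv:math/0610233.

A. Ghoshal and J. Honorio. Learning maximum-a-posteriori perturbation models for structured prediction in polynomial time. In *Proceedings of ICML*, 2018. arXiv:1805.08196.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

J. Honorio and T. Jaakkola. Structured prediction: From Gaussian perturbations to linear-time principled algorithms. In *Proceedings of UAI*, 2016. arXiv:1508.00945.

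A. A. Irmatov and Ž. D. Kovijanić. On the asymptotics of the logarithm of the number of threshold functions of $K$-valued logic. *Diskretnaya Matematika*, 10(3):35–56, 1998.

T. Juškevičius and M. Šileikis. Concentration inequalities for vector-valued martingales. arXiv:2610.31449, 2026.

Ž. Kovijanić Vukićević. An enumerative problem in threshold logic. *Publications de l'Institut Mathématique*, 82(96):129–134, 2007.

C. McDiarmid. On the method of bounded differences. *London Mathematical Society Lecture Note Series*, 141:148–188, 1989.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

E. Ricci, T. De Bie, and N. Cristianini. Magic moments for structured output prediction. *Journal of Machine Learning Research*, 9:2803–2846, 2008.

J. Shawe-Taylor and N. Cristianini. Estimating the moments of a random vector with applications. In *Proceedings of GRETSI*, 2003.

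Yu. A. Zuev. Combinatorial-probability and geometric methods in threshold logic. *Diskretnaya Matematika*, 3(2):47–57, 1991.
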